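\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\BB}{\mathbb B}
\newcommand{\Pnom}{\hat{\mathbb P}_N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\diag}{diag}

\title[A Dichotomy for Robust Fair Classification]{A Complexity Dichotomy for Distributionally Robust Fair Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
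We determine which Wasserstein ambiguity sets make it tractable to train a linear classifier under exact fairness and accuracy requirements. Consider a type-$q$ ball whose ground metric is the $r$-norm and whose radius is any fixed positive fraction of the largest feature norm. If $q,r\in[2,\infty)$, then every efficiently auditable requirement admits a fully polynomial-time approximation scheme, in any dimension and without surrogates. This includes the zero-one error and equalized opportunities. For all other $q$ and $r$, no such scheme exists unless $\mathrm P=\mathrm{NP}$. For $q=r=2$, the non-convexity of the training problem is confined to the principal directions in which the data vary by more than the radius. This threshold is sharp, and the exponential dependence on the number of such directions is unavoidable under the exponential time hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

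A classifier that screens applicants for loans or jobs is usually judged by rates: how often it errs, and how far its true positive rates differ between demographic groups. The second quantity underlies the \emph{equalized opportunities} criterion \cite{hardt}. Rates are easy to measure for a given classifier, but they are discontinuous in its parameters and hard to optimize \cite{woodworth}. Training therefore relies on convex surrogates, which unfair classifiers can satisfy \cite{lohaus}.

The same gap between auditing and training appears in the distributionally robust model of Taskesen, Nguyen, Kuhn and Blanchet \cite{taskesen}. They compute the exact worst-case unfairness of a fixed classifier over a type-1 Wasserstein ball. To train a classifier, however, they replace equalized opportunities with a logarithmic surrogate and keep the penalty weight small. We show that robustness itself closes this gap if the ambiguity set has the right geometry.

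Let $\Pnom$ be the empirical distribution of samples $(\hat x_i,\hat a_i,\hat y_i)\in\R^p\times\{0,1\}^2$, $i\in[N]$, of a feature vector $X$, a sensitive attribute $A$ and a label $Y$. We assume that $\hat p_{a1}=\Pnom[A=a,Y=1]>0$ for both groups. A weight vector $\beta$ assigns the score $S=\beta^\top X$ and predicts $\one_{\{S\ge0\}}$.

\begin{definition}[Specification]
A specification is an arbitrary family of distributions of $(S,A,Y)$. The classifier $\beta$ meets it under $\QQ$ if the distribution of $(\beta^\top X,A,Y)$ under $\QQ$ belongs to the family.
\end{definition}

The main example bounds the error and the unfairness:
\begin{equation}\label{eq:spec}
\QQ[\one_{\{S\ge0\}}\ne Y]\le\alpha,\qquad
\big|\QQ[S\ge0\,|\,A=1,Y=1]-\QQ[S\ge0\,|\,A=0,Y=1]\big|\le\zeta .
\end{equation}
We seek a classifier that meets a specification throughout a type-$q$ Wasserstein ball of radius $\rho$ around $\Pnom$, where feature displacements are measured in the $r$-norm. An approximation scheme may give up a fraction $\eps$ of the radius. It is \emph{fully polynomial} (an FPTAS) if its running time is polynomial in the input size and $1/\eps$. We write $R=\max_i\|\hat x_i\|_r$.

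This paper makes three contributions.
\begin{enumerate}
\item \textbf{Training without surrogates:} For $q,r\in[2,\infty)$, the robust training problem is convex in all but a few directions, whatever the specification. Their number is bounded in terms of $q$, $r$ and $R/\rho$ alone. Any efficient audit therefore yields an FPTAS at every fixed value of $R/\rho$. For $q=2$ this covers the fair logistic objective of \cite{taskesen} with exact equalized opportunities and any penalty weight.
\item \textbf{A dichotomy:} For every other pair $q,r\in[1,\infty]$, the specification \eqref{eq:spec} admits no FPTAS unless $\mathrm P=\mathrm{NP}$, even if $R\le100\rho$. The hard cases include the type-1 balls of \cite{taskesen} and the type-$\infty$ balls of \cite{wang}.
\item \textbf{A sharp spectral threshold:} For $q=r=2$, at most $k$ directions are non-convex, where $k$ counts the eigenvalues of the second moment matrix above $\rho^2$. The running time grows as $\eps^{-k/2}$. Under standard complexity assumptions, the threshold $\rho^2$ cannot be raised by any constant factor, and the exponent cannot be reduced to $o(k)$.
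\end{enumerate}

Earlier work on this problem falls into three groups. The first reformulates Wasserstein chance constraints \cite{ckw,xie} and robust fairness constraints \cite{wang} as mixed-integer programs, whose number of binary variables grows with $N$. The second obtains benign optimization problems from additional structure, such as a convex loss \cite{bmz}, a Gaussian or log-concave reference distribution \cite{shen}, or spherically symmetric data \cite{honguyen}. The third learns halfspaces with a margin \cite{bendavid,dkm}, which corresponds to $q=\infty$. The algorithm of \cite{dkm} is closest to ours. It treats the misclassification error, gives up a fraction $\eps$ of the margin, and runs in time exponential in $R^2/(\rho\eps)^2$. We are not aware of an earlier FPTAS for any of these rate-based models.

Several of our tools are classical. The squared distance to an arbitrary subset of a Hilbert space is semiconcave \cite{asplund}, and the inequalities of \cite{bcl} extend this property to $L^q$. Searching a grid in the concave directions is standard in indefinite quadratic programming \cite{vavasis}, and the number of large eigenvalues plays a similar role in \cite{abs}. One of our reductions adapts a construction for norm maximization \cite{knauer}.

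\section{Robustness Quantification}\label{sect:audit}

The exponents $q,r\in[1,\infty]$ are fixed and either rational or infinite, and $\|\cdot\|_*$ is the norm dual to $\|\cdot\|_r$. We realize $(X,A,Y)\sim\Pnom$ on $\Omega=[N]\times[0,1]$ with the uniform measure. The first coordinate selects the sample, and the second allows its mass to be split.

\begin{definition}[Ambiguity set]
The ball $\BB_\rho$ consists of the distributions of $(X+\Delta,A,Y)$, where $\Delta$ is a random vector on $\Omega$ such that $\|\Delta\|_r$ has $L^q$-norm at most $\rho$.
\end{definition}

This is the type-$q$ Wasserstein ball with absolute trust in $A$ and $Y$, that is, $\kappa_{\mathcal A}=\kappa_{\mathcal Y}=\infty$ in the notation of \cite{taskesen}. Our algorithms do not cover finite values of these parameters.

The \emph{robustness radius} $\rad(\beta)$ is the infimum of all $\rho$ such that $\beta$ violates the specification under some $\QQ\in\BB_\rho$. Let $\mathcal T$ be the set of all $T\in L^q(\Omega)$ for which the distribution of $(T,A,Y)$ lies outside the specification. We exclude the trivial case $\mathcal T=\emptyset$ and define
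\[
d(\beta)=\inf_{T\in\mathcal T}\|\beta^\top X-T\|_{L^q}.
\]
The next lemma is a form of the known projection property of Wasserstein balls \cite{wu}.

\begin{lemma}[Distance to violation]\label{lem:radius}
For all $\beta\ne0$ we have $\rad(\beta)=d(\beta)/\|\beta\|_*$.
\end{lemma}

A specification is \emph{auditable} if $d(\beta)$ can be computed in time polynomial in the input size and the number of requested digits. A \emph{rate constraint} has the form
\begin{equation}\label{eq:rate}
\EE_\QQ\big[\gamma(A,Y)\one_{\{S\ge0\}}\big]\le\alpha .
\end{equation}
The distribution of $(A,Y)$ is the same throughout $\BB_\rho$. Thus \eqref{eq:spec} consists of three rate constraints, and demographic parity and equalized odds can be expressed in the same way. We also consider the fair logistic objective of \cite{taskesen},
\begin{equation}\label{eq:logistic}
J(\QQ,\beta)=\EE_\QQ\big[\log(1+e^{(1-2Y)S})\big]+\eta\,|F_1-F_0|,\qquad
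F_a=\EE_\QQ[f(\sig(S))\,|\,A=a,Y=1],
\end{equation}
where $\sig(s)=1/(1+e^{-s})$ and $\eta\ge0$. The function $f(z)$ is $\one_{\{z\ge1/2\}}$, $z$ or $\log z$, which gives exact, probabilistic or log-probabilistic equalized opportunities. We write $s_\pm=\max\{\pm s,0\}$, $s_i=\beta^\top\hat x_i$ and $\gamma_i=\gamma(\hat a_i,\hat y_i)$.

\begin{proposition}[Auditable specifications]\label{prop:audit}
\leavevmode
\begin{enumerate}
\item[(i)] If $q<\infty$, every finite system of rate constraints is auditable. For the single constraint \eqref{eq:rate},
\begin{equation}\label{eq:knapsack}
d(\beta)^q=\min_{z\in[0,1]^N}\Big\{\frac1N\sum_{i=1}^N\big(z_i(s_i)_-^q+(1-z_i)(s_i)_+^q\big):\ \frac1N\sum_{i=1}^N\gamma_iz_i\ge\alpha\Big\}.
\end{equation}
\item[(ii)] If $q=2$, the specification $J(\QQ,\beta)\le\alpha$ is auditable for all three choices of $f$ and all $\eta\ge0$.
\end{enumerate}
\end{proposition}

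Problem \eqref{eq:knapsack} is a variant of the continuous knapsack problem used in \cite{taskesen} to audit a pre-trained classifier. We will use it for training.

\section{Distributionally Robust Training without Surrogates}\label{sect:train}

\begin{definition}[Training problem]
Given the data, a specification, $\rho>0$, $\eps\in(0,1)$ and $B\ge1$, let $\Theta=\{\beta:1/B\le\|\beta\|_\infty\le B\}$. Either return $\beta\in\Theta$ with $\rad(\beta)\ge(1-\eps)\rho$, or correctly declare that no $\beta\in\Theta$ has $\rad(\beta)\ge\rho$.
\end{definition}

Rate constraints are invariant under positive scaling, so for them $B=1$ covers all non-zero classifiers. In general, $B$ enters the running time only through $\log B$.

\begin{theorem}[Hidden convexity]\label{thm:convex}
Let $q,r\in[2,\infty)$. Suppose that $V\in\R^{k\times p}$ and $c\in\R_+^k$ satisfy
\begin{equation}\label{eq:domination}
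\|Vw\|_2\le\|w\|_*,\qquad
\frac{q-1}{\rho^2}\|w^\top X\|_{L^q}^2\le\frac{\|w\|_*^2}{r-1}+\sum_{j=1}^kc_j^2(Vw)_j^2\qquad\forall w\in\R^p.
\end{equation}
Then, for every specification, the function
\[
\Psi(\beta)=\|\beta\|_*^2+\sum_{j=1}^kc_j^2(V\beta)_j^2-\frac{d(\beta)^2}{\rho^2}
\]
is convex.
\end{theorem}

By Lemma~\ref{lem:radius}, a non-zero $\beta$ has $\rad(\beta)\ge\rho$ exactly when $\Psi(\beta)\le\sum_jc_j^2(V\beta)_j^2$. This constraint is convex once the $k$ numbers $V\beta$ are fixed. Condition \eqref{eq:domination} involves only the features and not the specification.

We next show that $k$ need not grow with $N$ or $p$. Let $M=\EE[XX^\top]$ have eigenvalues $\sigma_1^2\ge\dots\ge\sigma_p^2$, and let $k(\rho)=|\{j:\sigma_j>\rho\}|$.

\begin{proposition}[Number of non-convex directions]\label{prop:rank}
One can compute $V$ and $c$ satisfying \eqref{eq:domination} from a single eigendecomposition, with the following parameters.
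\begin{enumerate}
\item[(i)] If $q=r=2$, then $k=k(\rho)$ and $c_j^2=\sigma_j^2/\rho^2-1$.
\item[(ii)] If $q,r\in[2,\infty)$ and $\Gamma=2(q-1)(r-1)R^2/\rho^2$, then $k=\lceil\Gamma^{qr/2}\rceil$ and $c_j^2=\Gamma^{q/2}$.
\end{enumerate}
\end{proposition}

For rate constraints, the decomposition gives an explicit model without binary variables.

\begin{corollary}[Exact reformulation]\label{cor:exact}
If $q=r=2$, then $\beta\ne0$ satisfies \eqref{eq:rate} for all $\QQ\in\BB_\rho$ if and only if there is $t\ge0$ with
\[
\beta^\top(\rho^2I-M)\beta+\frac1N\sum_{i=1}^N\max\big\{(\beta^\top\hat x_i)_-^2,\ (\beta^\top\hat x_i)_+^2+t\gamma_i\big\}\le t\alpha .
\]
The sum is convex in $(\beta,t)$, and the quadratic form has exactly $k(\rho)$ negative eigenvalues.
\end{corollary}

Our main algorithmic result applies to every auditable specification.

\begin{theorem}[Auditing suffices for training]\label{thm:train}
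Let $q,r\in[2,\infty)$, and let $V$ and $c$ be as in Proposition~\ref{prop:rank}. For every auditable specification, the training problem reduces to at most
\[
2p\,\big(\lceil\log_2(pB^2)\rceil+1\big)\prod_{j=1}^k12\sqrt{\frac{1+c_j^2}{\eps}}
\]
convex programs, each solvable in time polynomial in the input size and $\log(B/\eps)$. In particular, there is a deterministic FPTAS for every fixed bound on $R/\rho$. If $q=r=2$, the product can be taken to be
\[
\prod_{j:\,\sigma_j>\rho}\frac{12\,\sigma_j}{\rho\sqrt\eps}.
\]
\end{theorem}

In the Euclidean case $k(\rho)\le R^2/\rho^2$, but $k(\rho)$ can be much smaller. Suppose that the features consist of a $k$-dimensional signal and noise whose empirical second moment matrix is at most $\sigma^2I$. Then $k(\rho)\le k$ for all $\rho\ge\sigma$, even though $R^2/\rho^2$ may be of order $p$.

For the objective \eqref{eq:logistic}, the slack in the radius can be moved into the optimal value.

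\begin{corollary}[Fair logistic regression]\label{cor:logistic}
Let $q=2$ and $r\in[2,\infty)$, and fix a bound on $R/\rho$. For all three choices of $f$ and all $\eta\ge0$, one can find $\hat\beta\in\Theta$ with
\[
\sup_{\QQ\in\BB_\rho}J(\QQ,\hat\beta)\le(1+\eps)\inf_{\beta\in\Theta}\sup_{\QQ\in\BB_\rho}J(\QQ,\beta)+\eps
\]
in time polynomial in the input size and $1/\eps$.
\end{corollary}

Wasserstein balls are often justified as confidence sets for the data-generating distribution. For log-concave features, this requirement already forces $k(\rho)$ to be small. No assumption on the labels or the sensitive attribute is needed.

\begin{corollary}[Confidence sets are tractable]\label{cor:logconcave}
Let $q=r=2$, and suppose that $X$ is log-concave under some distribution in $\BB_\rho$. Then
\[
k(\rho)=O\Big(\frac{\log N}{\log\log N}\Big),\qquad
\prod_{j:\,\sigma_j>\rho}\frac{\sigma_j}{\rho}=O\big(N(1+\sigma_1/\rho)^4\big),
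\]
with absolute constants. For $\eps\ge(\log N)^{-O(1)}$ and any auditable specification, the training problem is thus solvable in time polynomial in the input size and $\sigma_1/\rho$.
\end{corollary}

\section{Limits of Tractability}\label{sect:hard}

Theorem~\ref{thm:convex} lets the curvature of $\|\beta\|_*^2$ absorb that of $d(\beta)^2$. If $q\notin[2,\infty)$, the second curvature can be unbounded. If $r\notin[2,\infty)$, the first can vanish. Either failure makes the problem hard.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Assume that $\mathrm P\ne\mathrm{NP}$. The training problem for the specification \eqref{eq:spec} has an FPTAS for every fixed bound on $R/\rho$ if and only if $q,r\in[2,\infty)$. In all other cases there is no FPTAS even if $R\le100\rho$. If $r=2$, this remains true under the additional restriction $\sigma_2\le\delta\rho$, for any fixed $\delta>0$.
\end{theorem}

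For $q=r=2$ and bounded $\sigma_1/\rho$, Theorem~\ref{thm:train} gives an FPTAS whenever $\sigma_2\le\rho$. This threshold is exact.

\begin{theorem}[Sharp spectral threshold]\label{thm:threshold}
Let $q=r=2$ and fix $\delta\in(0,1]$. Consider the training problem for \eqref{eq:spec} on instances with $\sigma_1\le14\rho$ and $\sigma_2\le(1+\delta)\rho$.
\begin{enumerate}
\item[(i)] There is no FPTAS unless $\mathrm P=\mathrm{NP}$.
\item[(ii)] Under the exponential time hypothesis, there is no computable function $F$ such that all instances of size $I$ with $k(\rho)\le k$ can be solved in time $F(k)(I/\eps)^{o(k)}$.
\end{enumerate}
\end{theorem}

Both lower bounds hold with $\alpha=1/8$, $\zeta=1/2$ and four classes $(A,Y)$ of equal size. They also hold for either constraint in \eqref{eq:spec} on its own. For very small radii one may have $k(\rho)=p$, and our algorithm is then exponential in the dimension. Theorem~\ref{thm:threshold} shows that this cannot be avoided in general.

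\appendix

\section{Proofs}

\subsection{Proofs of Section~\ref{sect:audit}}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
A displacement $\Delta$ changes the score by at most $\|\beta\|_*\|\Delta\|_r$, so $\rad(\beta)\ge d(\beta)/\|\beta\|_*$. Conversely, choose $u$ with $\|u\|_r=1$ and $\beta^\top u=\|\beta\|_*$. For $T\in\mathcal T$, the displacement $\Delta=(T-\beta^\top X)u/\|\beta\|_*$ produces the score $T$ at cost $\|T-\beta^\top X\|_{L^q}/\|\beta\|_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:audit}]
For a finite system of constraints, $d$ is the minimum of the distances for the individual constraints. It therefore suffices to treat one constraint at a time.

(i) Let $z_i$ be the fraction of sample $i$ whose perturbed score is non-negative. The infimal cost of realizing $z$ is the objective in \eqref{eq:knapsack}, and a violation means $N^{-1}\sum_i\gamma_iz_i>\alpha$. If this strict inequality is feasible, its closure gives the same infimum. Otherwise the constraint can be discarded. The linear program is solved by sorting.

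(ii) We have $J(\QQ,\beta)=\max_\pm\EE_\QQ[\phi^\pm(S,A,Y)]$, where
\[
\phi^\pm(s,a,y)=\log(1+e^{(1-2y)s})\pm\eta\,y(2a-1)f(\sig(s))/\hat p_{a1}.
\]
Fix $\phi\in\{\phi^+,\phi^-\}$. The pairs $(\EE[(T-S)^2],\EE[\phi(T,A,Y)])$ form a convex set, because we can randomize between two choices of $T$. For at least one group, $\phi(s,a,1)$ grows at least like $|s|$ as $s\to-\infty$. Moving the positives of this group to a sufficiently negative score, of polynomial bit length, gives $\EE[\phi]\ge\alpha+1$. Lagrangian duality thus expresses the squared distance to violation as
\[
\max_{t\ge0}\ t\alpha+\frac1N\sum_{i=1}^N\inf_{s\in\R}\big\{(s-s_i)^2-t\phi(s,\hat a_i,\hat y_i)\big\},
\]
and the maximizer is at most the cost of this strictly feasible point.

As $\phi$ grows at most linearly, each inner problem can be restricted to an interval with endpoints of polynomial bit length. On either side of $0$, the second derivative of its objective is a polynomial of degree at most three in $\sig(s)$. The objective thus has a bounded number of convex or concave pieces, and it can be minimized by bisection. The outer problem maximizes a concave function of one variable.
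\end{proof}

\subsection{Proofs of Section~\ref{sect:train}}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By \cite{bcl}, the inequality
\[
\tfrac12\|g+h\|_{L^s}^2+\tfrac12\|g-h\|_{L^s}^2\le\|g\|_{L^s}^2+(s-1)\|h\|_{L^s}^2
\]
holds on any measure space for $2\le s<\infty$, and the reverse inequality holds for $1<s\le2$. Fix $T\in\mathcal T$ and set
\[
\Psi_T(\beta)=\|\beta\|_*^2+\sum_jc_j^2(V\beta)_j^2-\rho^{-2}\|\beta^\top X-T\|_{L^q}^2.
\]
Apply the reverse inequality with $s=r/(r-1)$ to the first term, and the stated inequality with $s=q$ to the last. This gives
\[
\frac{\Psi_T(\beta+w)+\Psi_T(\beta-w)}2-\Psi_T(\beta)\ge
\frac{\|w\|_*^2}{r-1}+\sum_jc_j^2(Vw)_j^2-\frac{q-1}{\rho^2}\|w^\top X\|_{L^q}^2\ge0 .
\]
Thus $\Psi_T$ is continuous and midpoint convex, and hence convex. So is $\Psi=\sup_{T\in\mathcal T}\Psi_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
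(i) Let the rows of $V$ be the $k(\rho)$ leading orthonormal eigenvectors of $M$. Then $w^\top Mw\le\rho^2\|w\|_2^2+\sum_j(\sigma_j^2-\rho^2)(Vw)_j^2$.

(ii) Rescale the data and $\rho$ so that $R=1$, and discard coordinates with $M_{jj}=0$. Let $\Lambda=\diag(M_{jj}^{(r-2)/4})$ and $H=\Lambda M\Lambda$. By Jensen's inequality,
\[
\operatorname{tr}H=\sum_jM_{jj}^{r/2}\le\EE\|X\|_r^r\le1 .
\]
Obtain $H'$ from $H$ by setting the $k$ largest eigenvalues to zero. The remaining eigenvalues are at most $1/k$, so $\|H'\|_F^2\le1/k$. Put $E=\Lambda^{-1}H'\Lambda^{-1}$. Then $0\preceq E\preceq M$, and $M-E=V^\top V$ for some $V\in\R^{k\times p}$. Since $|E_{ij}|\le(M_{ii}M_{jj})^{1/2}$,
\[
\sum_{i,j}|E_{ij}|^r\le\sum_{i,j}E_{ij}^2(M_{ii}M_{jj})^{(r-2)/2}=\|H'\|_F^2\le1/k .
\]
Let $\|w\|_*=1$. H\"older's inequality over the pairs $(i,j)$ gives $w^\top Ew\le k^{-1/r}\le\Gamma^{-q/2}$. Moreover, $|w^\top X|\le1$, and so $\|Vw\|_2^2\le w^\top Mw\le1$.

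For all $y\ge0$ we have $y^{2/q}\le1/\Gamma+\Gamma^{q/2-1}y$, as one sees by comparing $y^{2/q}$ with $1/\Gamma$. Hence
\[
\|w^\top X\|_{L^q}^2\le(w^\top Mw)^{2/q}\le\frac2\Gamma+\Gamma^{q/2-1}\|Vw\|_2^2 .
\]
Multiplying by $(q-1)/\rho^2=\Gamma/(2(r-1))$ proves \eqref{eq:domination}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
If $\QQ\in\BB_\rho$ violates \eqref{eq:rate}, then so does $(1-\lambda)\QQ+\lambda\Pnom\in\BB_{\rho\sqrt{1-\lambda}}$ for small $\lambda>0$. Thus \eqref{eq:rate} holds on $\BB_\rho$ if and only if $d(\beta)^2\ge\rho^2\|\beta\|_2^2$. The dual of \eqref{eq:knapsack} is
\[
d(\beta)^2=\max_{t\ge0}\ t\alpha+\frac1N\sum_i\min\{(s_i)_+^2,\ (s_i)_-^2-t\gamma_i\}.
\]
Now use $\min\{s_+^2,s_-^2-t\gamma\}=s^2-\max\{s_-^2,s_+^2+t\gamma\}$ and $N^{-1}\sum_is_i^2=\beta^\top M\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Let $D=\diag((c_j^2+\eps/2)^{1/2})$. For $z\in\R^k$ define
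\begin{equation}\label{eq:phi}
\Phi_z(\beta)=\|\beta\|_*^2-\frac{d(\beta)^2}{\rho^2}-\frac\eps2\|V\beta\|_2^2+\|DV\beta-z\|_2^2 .
\end{equation}
This function equals $\Psi(\beta)-2z^\top DV\beta+\|z\|_2^2$, so it is convex by Theorem~\ref{thm:convex}.

We first construct a grid for $z$. Let $\mathcal E$ be the image of the Euclidean unit ball under $D$, let $h=\sqrt{\eps/8}$, and set
\[
Z=\frac{2h}{\sqrt k}\,\mathbb Z^k\cap\frac32\,\mathcal E .
\]
For $k=0$, let $Z$ be a single point. The lattice has covering radius $h$, and $\mathcal E/2$ contains the ball of radius $h$. Every point of $\mathcal E$ is therefore within distance $h$ of $Z$, and the lattice cubes centered at $Z$ lie in $2\mathcal E$. As the unit ball has volume at most $(2\pi e/k)^{k/2}$,
\[
|Z|\le\prod_j\frac{\sqrt{2\pi e}\,D_{jj}}h\le\prod_j12\sqrt{\frac{1+c_j^2}\eps}.
\]
The ellipsoid is axis-parallel, so $Z$ can be listed coordinate by coordinate.

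The set $\Theta$ is the union of the $2p$ boxes $\{\|\beta\|_\infty\le B,\ \pm\beta_j\ge1/B\}$. The algorithm minimizes $\Phi_z$ over each box, for every $z\in tZ$ and every scale $t=2^i/B$ with $0\le i\le\lceil\log_2(pB^2)\rceil$.

Suppose that $\beta^\star\in\Theta$ has $\rad(\beta^\star)\ge\rho$. Since $\|V\beta^\star\|_2\le pB$, there is a smallest scale $t\ge\|V\beta^\star\|_2$, and it satisfies $t^2\le4\|V\beta^\star\|_2^2+B^{-2}$. Some $z\in tZ$ is within distance $ht$ of $DV\beta^\star$. For this $z$, equation \eqref{eq:phi} gives $\Phi_z(\beta^\star)\le\eps/(8B^2)$.

Conversely, suppose that $\beta\in\Theta$ and $\Phi_z(\beta)\le\eps/(2B^2)$ for some $z$. Both $\|V\beta\|_2$ and $1/B$ are at most $\|\beta\|_*$. Thus \eqref{eq:phi} gives $d(\beta)^2\ge(1-\eps)\rho^2\|\beta\|_*^2$, and $\beta$ is a valid output.

It therefore suffices to solve each convex program to accuracy $\eps/(8B^2)$. The audit supplies the values of $\Phi_z$, and a convex function given by a value oracle can be minimized over a box in polynomial time \cite[Theorem~4.3.13]{gls}. Computing $V$ and $c$ to polynomially many digits is enough, because the resulting function differs from a convex one by an exponentially small amount on $\Theta$.
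\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logistic}]
Apply Theorem~\ref{thm:train} with accuracy $\eps'=\eps/10$ to the specification $J\le\alpha$. If the algorithm declares infeasibility, the optimal value is at least $\alpha$. Suppose instead that it returns $\beta$. For $\QQ\in\BB_\rho$, the mixture $(1-2\eps')\QQ+2\eps'\Pnom$ lies in the ball of radius $\rho\sqrt{1-2\eps'}<(1-\eps')\rho$. Hence
\[
(1-2\eps')\EE_\QQ[\phi^\pm]+2\eps'\EE_{\Pnom}[\phi^\pm]\le\alpha .
\]
Also $|\EE_{\Pnom}[\phi^\pm]|\le J(\Pnom,\beta)\le\alpha$. It follows that $J(\QQ,\beta)\le\alpha(1+2\eps')/(1-2\eps')\le(1+\eps)\alpha$. The optimal value is non-negative, and the linear growth of $\phi^\pm$ gives an upper bound of polynomial bit length. Bisection on $\alpha$ to accuracy $\eps/2$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logconcave}]
We may assume that $n=k(\rho)-4\ge1$. Let $X'=X+\Delta$ be log-concave with $\EE\|\Delta\|_2^2\le\rho^2$, mean $\mu$ and covariance eigenvalues $\tau_1^2\ge\tau_2^2\ge\cdots$. Regard
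\[
w^\top X=w^\top(X'-\mu)+w^\top\mu-w^\top\Delta
\]
as a sum of three operators from $\R^p$ to $L^2$. The second has rank at most one, and the fourth singular value of the third is at most $\rho/2$. Weyl's inequality gives $\sigma_{j+4}\le\tau_j+\rho/2$, and so $\tau_j>\sigma_{j+4}/2$ for $j\le n$.

Project $X'$ onto its $n$ leading principal directions. A log-concave density on $\R^n$ with covariance $\Sigma$ is bounded by $(Cn^{1/4})^n(\det\Sigma)^{-1/2}$, where $C$ is absolute \cite{klartag}. By Markov's inequality, half of the projected mass lies in $N$ balls of radius $\sqrt2\rho$. Thus
\[
\frac12\le N\Big(\frac{4\pi e\rho^2}{n}\Big)^{n/2}\frac{(Cn^{1/4})^n}{\tau_1\cdots\tau_n},
\qquad\text{and so}\qquad
1\le\prod_{j=5}^{k(\rho)}\frac{\sigma_j}\rho\le2N\big(C'n^{-1/4}\big)^n
\]
for an absolute constant $C'$. The outer inequality gives $n=O(\log N/\log\log N)$. The product bound follows because $\sup_n(C'n^{-1/4})^n<\infty$. Finally, $(12/\sqrt\eps)^{k(\rho)}=N^{O(1)}$ for the stated range of $\eps$.
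\end{proof}

\subsection{Proofs of Section~\ref{sect:hard}}

Both reductions use the same kind of dataset. It is built from an \emph{anchor} $x_0$ with $\|x_0\|_r=1$ and $2m$ \emph{probes}, at least one of which equals $x_0$. The probes are the positives of group~1. The positives of group~0 are $2m$ copies of $x_0$, and each group has $2m$ negatives at $-x_0$. Thus $N=8m$. The specification is \eqref{eq:spec} with $\alpha=1/8$ and $\zeta=1/2$, or either of its two constraints.

\begin{lemma}\label{lem:template}
The supremum of $\rad(\beta)$ over $\beta\ne0$ equals its supremum over $\beta^\top x_0=1$. For such $\beta$, let $s_{(1)}\le\dots\le s_{(2m)}$ be the positive parts of the probe scores.
\begin{enumerate}
\item[(i)] If $q=\infty$, then $\min\{1,s_{(m+1)}\}\le d(\beta)\le s_{(m+1)}$.
\item[(ii)] If $q<\infty$ and the probes are $g_1,\dots,g_m$ together with $m$ copies of $x_0$, then
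\[
Nd(\beta)^q=G(\beta):=\sum_{l=1}^m\psi(\beta^\top g_l),\qquad\text{where }\psi(s)=\min\{1,s_+^q\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $\beta^\top x_0=0$, all samples at $\pm x_0$ can be given either prediction at arbitrarily small cost. The error can then exceed $1/8$. The true positive rate of group~1 can be made different from $1/2$, and that of group~0 can be set to $0$ or $1$. Hence $d(\beta)=0$ for either constraint. If $\beta^\top x_0<0$, the error constraint is already violated, while the distance for the fairness constraint is the same for $\beta$ and $-\beta$. Scaling now gives the first claim.

Let $\beta^\top x_0=1$, and count mass in units of $1/N$. Violating either constraint requires misclassified mass greater than $m$. Rejecting probes of total mass greater than $m$, and moving nothing else, violates both constraints. Every sample other than a probe is correctly classified with absolute score~1. This proves (i). In case (ii) we have $s_{(m)}\le1$, so the infimal cost is $\sum_{l\le m}s_{(l)}^q=G(\beta)$.
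\end{proof}

Given vectors $z_j$ and a scale $\tau>0$, put $v_j=\beta^\top z_j/\tau$. For an affine function $\lambda(v)=b+\sum_ju_jv_j$, the point $(h+\tau b)x_0+\sum_ju_jz_j$ has score $h+\tau\lambda(v)$ whenever $\beta^\top x_0=1$. We will describe probes by these scores. For a system of affine inequalities $\lambda_l(v)\ge0$, we write $\viol(v)=\max_l(\lambda_l(v))_-$.

The constructions below contain irrational numbers. Moving every sample by at most $\xi$ changes $\rad(\beta)$ by at most $\xi$, and all gaps are inverse polynomial. We may therefore round the data and decrease $\rho$ slightly to obtain rational instances of polynomial size.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The positive part follows from Proposition~\ref{prop:audit} and Theorem~\ref{thm:train}. For the negative part, take a 3-SAT formula with $n$ variables and three literals per clause. Represent each literal by $\pm v_j$. Let $\lambda_1,\dots,\lambda_L$ be the functions $1\pm v_j$ together with, for each clause, one plus the sum of its literals. A satisfying assignment $v\in\{\pm1\}^n$ has $\viol(v)=0$. If the formula is unsatisfiable, then
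\begin{equation}\label{eq:unsat}
\viol(v)\ge1/2\quad\text{or}\quad\min_j|v_j|<1/2\qquad\forall v\in\R^n,
\end{equation}
because some clause has three non-positive literals.

\emph{Step 1: Embedding.} Fix $\delta\in(0,1]$, and let $s$ be the exponent dual to $r$. We choose $x_0$ and vectors $z_j$ with $\|z_j\|_r\le\delta$ so that every $v\in\{\pm1\}^n$ arises from some $\beta$ with
\begin{equation}\label{eq:flat}
\beta^\top x_0=1,\qquad\|\beta\|_*\le1+\operatorname{poly}(n)\,\tau^\nu .
\end{equation}

If $r<2$, work in $\R^{1+n}$ with $x_0=e_0$, $z_j=\delta e_j$ and $\beta=(1,\tau v/\delta)$. For $\tau\le\delta$, this gives \eqref{eq:flat} with $\nu=\min\{s,3\}>2$.

If $r\ge2$, let $p=2n$ and take
\[
x_0=p^{-1/r}\one,\qquad z_j=\frac\delta2(e_{2j-1}-e_{2j}),\qquad
\beta=p^{-1/s}\one+\frac\tau\delta\sum_jv_j(e_{2j-1}-e_{2j}).
\]
For $y=\tau p^{1/s}/\delta\le1$ we have $\|\beta\|_*^s=((1+y)^s+(1-y)^s)/2$. Since $s\le2$, this implies $\|\beta\|_*\le\sqrt{1+y^2}$, so $\nu=2$ is valid. If $r=\infty$, then $\|\beta\|_*=1$, and we take $\nu=3$.

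Thus $\nu>1$ always. If $q<\infty$ and $(q,r)\notin[2,\infty)^2$, then $\nu>\min\{q,2\}$.

\emph{Step 2: Finite $q$.} Let $h=0$ if $q<2$ and $h=1/2$ otherwise. Let $\tau\le1/4$ and $K=\lceil2q(n+1)\rceil$. Use probes with scores $h\pm\tau v_j$ for $j\in[n]$, and $K$ probes with score $1+\tau\lambda_l(v)$ for each $l$. Their number is $m=2n+KL$. Add $m$ copies of $x_0$.

The function $\chi(y)=\psi(h+y)+\psi(h-y)-2h^q$ is even, $2q$-Lipschitz and at most $2$. It is convex on $[-1/2,1/2]$ and vanishes at $0$. Moreover, $\chi(\tau)\ge C_q\tau^{\min\{q,2\}}$ for a constant $C_q>0$. Put $G_0=2nh^q+KL$ and $G_1=G_0+n\chi(\tau)$. A satisfying assignment gives $G=G_1$. For every $v$ we have
\[
G\le G_0+\sum_j\chi(\tau v_j)-K\min\{1,\tau\viol(v)\}.
\]

Suppose that the formula is unsatisfiable. We claim that $G\le G_1-\chi(\tau)/2$ for all $v$. If $\tau\viol(v)\ge1$, then $G\le G_0+2n-K\le G_0$. Otherwise, $|v_j|\le1+\viol(v)$ gives $\chi(\tau v_j)\le\chi(\tau)+2q\tau\viol(v)$, and so
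\[
G\le G_1-2q\tau\viol(v).
\]
Since $\chi(\tau)\le2q\tau$, this proves the claim if $\viol(v)\ge1/2$. In the remaining case, \eqref{eq:unsat} gives an index $j$ with $\chi(\tau v_j)\le\chi(\tau)/2$. Using this bound for the $j$-th term proves the claim.

Every $\beta$ with $\beta^\top x_0=1$ has $\|\beta\|_*\ge1$. By Lemma~\ref{lem:template}, the largest robustness radius is therefore
\[
\text{at least }\ \frac{(G_1/N)^{1/q}}{1+\operatorname{poly}(n)\tau^\nu}\qquad\text{or at most }\ \Big(\frac{G_1-\chi(\tau)/2}{N}\Big)^{1/q},
\]
according to whether the formula is satisfiable or not. Here $m/2\le G_1\le m$, and $m$ does not depend on $\tau$. As $\nu>\min\{q,2\}$, a small inverse polynomial $\tau$ separates the two bounds by an inverse polynomial amount.

\emph{Step 3: $q=\infty$.} Let $m=2n+L$. Use probes with scores $1/2+\tau(\pm v_j-1)$ for $j\in[n]$ and $1/2+\tau\lambda_l(v)$ for $l\in[L]$. Add $m-n$ probes at the origin and $n$ copies of $x_0$. Under a satisfying assignment, exactly $m$ scores are below $1/2$, so $d(\beta)\ge1/2$.

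For any $v$, the probes at the origin and one probe from each of the $n$ pairs have scores at most $1/2-\tau$. If the formula is unsatisfiable, \eqref{eq:unsat} supplies one more score of at most $1/2-\tau/2$. Then $\rad(\beta)\le1/2-\tau/2$ for all $\beta$. As $\nu>1$, we again obtain an inverse polynomial gap.

In both cases, take $\rho$ to be the lower bound for satisfiable formulas and take $\eps$ smaller than the relative gap. An FPTAS would then decide 3-SAT. For small $\tau$ we have $\rho>1/20$ and $R<5$. If $r=2$, every sample lies within distance $3\delta$ of the line spanned by $x_0$, so $\sigma_2\le3\delta<60\delta\rho$. Rescaling $\delta$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We reduce from the problem of finding a clique of size $\ell$ in a graph with $n\ge3$ vertices. As in \cite{knauer}, a planar polygon encodes the choice of each vertex.

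\emph{Step 1: A polytope.} Let $p_1,\dots,p_n$ be the vertices of a regular polygon $\Pi$ inscribed in the unit circle. Set $\omega=1-\cos(2\pi/n)$ and $\xi=\omega^2/(30\ell)$. For $v=(v^1,\dots,v^\ell)\in(\R^2)^\ell$, impose $v^i\in\Pi$ through the facet inequalities with unit normals. For all $i<j$ and all ordered pairs $(b,b')$ of equal or non-adjacent vertices, also impose
\[
p_b^\top v^i+p_{b'}^\top v^j\le2-\omega .
\]
Write these inequalities as $\lambda_l(v)\ge0$, $l\in[L]$. Their gradients have squared norm at most $2$. A clique gives a feasible $v$ with $\|v\|_2^2=\ell$.

Conversely, we claim that a clique exists if some $v$ has $\viol(v)\le\xi$ and $\|v\|_2^2\ge\ell-\xi$. The inradius of $\Pi$ is at least $1/2$, so $v^i=(1+2\xi)u^i$ for a convex combination $u^i=\sum_b\mu_{ib}p_b$. We have $\sum_i\|u^i\|_2^2\ge(\ell-\xi)(1-4\xi)\ge\ell-5\ell\xi$. Hence, for each $i$,
\[
5\ell\xi\ge1-\|u^i\|_2^2=\sum_{b,b'}\mu_{ib}\mu_{ib'}(1-p_b^\top p_{b'})\ge\omega\big(1-\max_b\mu_{ib}\big).
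\]
The maximizing index $b_i$ thus satisfies $p_{b_i}^\top v^i\ge1-10\ell\xi/\omega=1-\omega/3$. If $b_i$ and $b_j$ were equal or non-adjacent, their inequality would be violated by at least $\omega/3>\xi$. This proves the claim.

\emph{Step 2: The dataset.} Set
\[
\theta=\sqrt{\frac{\delta}{2L}},\quad\tau=\frac{\theta\xi}{8\ell},\quad m=4\ell+L,\quad
W=4\ell(1-2\tau)^2+L+\delta\tau^2\ell,\quad\rho^2=\frac WN,\quad a^2=\frac W{2-\delta}.
\]
Work in $\R^{1+2\ell}$ with $x_0=e_0$ and $z_j=ae_j$. Use probes with scores $1-2\tau\pm\tau v_j$ for $j\in[2\ell]$ and $1+\theta\tau\lambda_l(v)$ for $l\in[L]$. Add $m$ copies of $x_0$.

For a unit vector $w$ orthogonal to $e_0$ we have $Nw^\top Mw\le a^2(2+2\theta^2L)=a^2(2+\delta)$. Therefore
\[
\sigma_2^2\le\frac{2+\delta}{2-\delta}\,\rho^2<(1+\delta)^2\rho^2 .
\]
All $e_0$-coordinates are at most $2$ in absolute value, and $\rho^2\ge1/32$. Thus $\sigma_1\le2+2\rho<14\rho$.

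\emph{Step 3: The gap.} If $\beta^\top x_0=1$, then $W\|\beta\|_2^2=W+(2-\delta)\tau^2\|v\|_2^2$. Hence
\begin{equation}\label{eq:gap}
G(\beta)-W\|\beta\|_2^2=\sum_j\chi(\tau|v_j|)-\sum_l\big(1-\psi(1+\theta\tau\lambda_l(v))\big)-\delta\tau^2\ell,
\end{equation}
where now
\[
\chi(y)=\psi(1-2\tau+y)+\psi(1-2\tau-y)-2(1-2\tau)^2-(2-\delta)y^2 .
\]
This function equals $\delta y^2$ on $[0,2\tau]$ and decreases thereafter, so $\chi(y)\le\delta\min\{y^2,4\tau^2\}$. A clique makes \eqref{eq:gap} vanish, which gives $\rad(\beta)=\rho$ by Lemma~\ref{lem:template}.

Suppose that there is no clique. If $\viol(v)>\xi$, the second sum in \eqref{eq:gap} is at least $\theta\tau\xi=8\ell\tau^2$, which is at least the first sum. If $\viol(v)\le\xi$, Step~1 shows that the first sum is at most $\delta\tau^2(\ell-\xi)$. In both cases, $W\|\beta\|_2^2\ge G(\beta)+\delta\tau^2\xi$. Since $G\le m$, we obtain
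\[
\frac{\rad(\beta)^2}{\rho^2}=\frac{G(\beta)}{W\|\beta\|_2^2}\le\frac m{m+\delta\tau^2\xi}.
\]
The instance size and the reciprocal of this gap are polynomial in $n$, with degrees independent of $\ell$. This proves (i). Under the exponential time hypothesis, cliques of size $\ell$ cannot be detected in time $F(\ell)n^{o(\ell)}$ for any computable $F$ \cite{chen}. Since $k(\rho)\le2\ell+1$, this proves (ii).
\end{proof}

\end{document}
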